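# Deterministic compressed sensing with O(s) measurements and quasi-polynomial stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prony's method recovers every $s$-sparse vector in $\mathbb R^n$ from $2s$ measurements, but it amplifies perturbations by a factor exponential in $s$. A constant factor requires order $s\log(n/s)$ measurements. For every fixed $\gamma>0$ we construct, deterministically and in polynomial time, a matrix with $O_\gamma(s)$ rows and a polynomial-time decoder whose amplification factor is $2^{O_\gamma((\log n)^{1+\gamma})}$, uniformly over all signals and all noise. When $s\le n^{1-c}$ for a fixed $c>0$, no matrix with $O(s)$ rows and no decoder can bring the exponent $1+\gamma$ below $1$. For every frame $D$ we also obtain a matrix with $O_\gamma(s)$ rows that has the $\ell^q$ null space property relative to $D$ for $q$ of order $(\log n)^{-1-\gamma}$. It comes with an efficient reconstruction that tolerates perturbations of the matrix and of $D$, with amplification of the same order.

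*Keywords:* Compressed sensing, Stability, Deterministic construction, Null space property, Redundant dictionary

## 1. Introduction

A basic question of compressed sensing is how many linear measurements are needed to reconstruct a vector that is close to the set $\Sigma_s^n$ of $s$-sparse vectors in $\mathbb R^n$. Put $\sigma_s(x)_q=\min_{z\in\Sigma_s^n}\|x-z\|_q$. Let $A$ be an $m\times n$ matrix whose columns have $\ell^1$ norm at most one. A decoder $\Delta$ has *amplification* $R$ if
$$\|\Delta(y)-x\|_1\le R\big(\sigma_s(x)_1+\|y-Ax\|_1\big)\qquad\text{for all }x,y. \tag{1.1}$$
Thus one matrix serves all signals, and $\log R$ is the number of bits of accuracy lost in reconstruction.

Two classical methods decode efficiently. Prony's method needs only $2s$ measurements [13], but for clustered supports $R$ is exponential in $s$ [10]. With $\ell^1$ minimization $R$ can be constant, which requires $m\gtrsim s\log(n/s)$ [11,12]. Deterministic matrices for $\ell^1$ minimization are larger still. They have $s\,2^{O((\log\log n)^3)}$ or $s^{1+\alpha}(\log n)^{O_\alpha(1)}$ rows when built from expanders [5,7,15], and nearly $s^2$ rows when built to have the restricted isometry property [6].

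Minimization of the $\ell^q$ quasinorm suggests that there is room between these methods. Aldroubi, Chen and Powell [1] introduced a null space property relative to a dictionary. They proved that it makes $\ell^q$ minimization stable under perturbations of both the measurement matrix and the dictionary, for every $0<q\le1$. They also observed that their restricted isometry hypothesis weakens as $q\to0$. Small $q$ is the regime in which $O(s)$ measurements suffice, since Gaussian matrices need only $O(s+qs\log(n/s))$ rows [8].

It is not clear that stability in this regime can be used. The matrices are random, and $\ell^q$ minimization is NP-hard in general [14]. The same difficulty occurs for error-correcting codes over the reals, where random matrices were proposed as a remedy for the instability of Vandermonde matrices [9]. Efficient schemes with $O(s)$ rows do exist when the matrix need only succeed with high probability on each fixed signal [3].

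### 1.1. Overview and main results

We show that both obstacles can be removed.

*A deterministic matrix with $O(s)$ rows admits polynomial-time recovery of all sparse vectors with a loss of $O((\log n)^{1+\gamma})$ bits, for any fixed $\gamma>0$. A loss of order $\log(n/s)$ bits is unavoidable.*

For $s=\sqrt n$, for example, Prony's method loses at least order $\sqrt n$ bits. In this range we know of no published deterministic matrix with $O(s)$ rows that loses only polylogarithmically many bits, even with an inefficient decoder. Nor do we know of a published efficient decoder that does so with a random matrix. We do not reach $\gamma=0$.

The construction has three ingredients.

1. An algebraic code handles very small sparsity. Its evaluation points are integer lifts of a substitution like that of Parvaresh and Vardy [17]. Its decoder is a linear programming version of the error-locator and MUSIC methods [18,19].
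2. An expander construction handles vectors supported on a few long blocks. It combines the distribution step of Alon, Edmonds and Luby [2] with the $\ell^1$ analysis of Berinde et al. [5].
3. A reduction turns arbitrary sparsity into increasingly clustered sparsity while changing the number of measurements by only a constant factor. It superimposes sketches of the nodes of a tree at rapidly decreasing magnitudes.

The third ingredient is the main new step. Tree embeddings and iterative model-based recovery appear in [16] and [4]. Here we must also control cancellation between entries of arbitrary signs and sizes.

Section 2 collects background, Section 3 states the results, and Section 4 proves them.

## 2. Background

Logarithms are to base two. An unmarked norm is the $\ell^1$ norm of a vector or the induced norm of a matrix. The Euclidean operator norm is $\|\cdot\|_{op}$, and $\|x\|_0$ counts nonzero entries.

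### 2.1. Recovery schemes

A *model* $\mathcal M$ is a union of coordinate subspaces, with membership decidable in polynomial time. An *$R$-scheme* for $\mathcal M$ consists of a rational matrix $A$ with $\|A\|\le1$ and a map $\Delta$ on rational vectors such that
$$\|\Delta(y)-x\|\le R\|y-Ax\|\qquad(x\in\mathcal M). \tag{2.1}$$
Signals are real, and rounding of the measurements counts as noise. Letting $y$ approach $Ax'$ gives
$$\|x-x'\|\le R\|Ax-Ax'\|\qquad(x,x'\in\mathcal M). \tag{2.2}$$

The scheme is *efficient* if $A$ can be constructed, and $\Delta$ evaluated, deterministically in time polynomial in $n$ and the bit length of $y$. Bounds such as $R$ are rounded up to integers when an algorithm uses them.

**Lemma 2.1.** *Let $A$ be rational. Suppose that an algorithm, given $y$ and $\delta>0$, returns $z$ with $\|z-x\|\le R\|y-Ax\|+\delta$ for all $x\in\mathcal M$, in time polynomial in the input size and $\log(1/\delta)$. Then a polynomial-time decoder satisfies (2.1) with $R+1$ in place of $R$.*

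**Proof.** The hypothesis implies (2.2). By Cramer's rule there is an integer $p$, polynomial in the input size, with two properties. The distance from $y$ to $A\mathcal M$ is either zero or at least $2^{-p}$. If it is zero, the entries of the solution have denominators at most $2^p$.

Run the algorithm with $\delta=2^{-2p-2}$, and round each entry of $z$ to the nearest such fraction. If the result lies in $\mathcal M$ and solves $Ax=y$, return it and use (2.2). Otherwise return $z$. In that case $\delta\le\|y-Ax\|$ for all $x\in\mathcal M$. □

### 2.2. The dictionary null space property

Let $D$ be a $d\times n$ matrix with lower frame bound $\alpha>0$, meaning that $\|D^*z\|_2\ge\alpha\|z\|_2$ for all $z$. Following [1], a matrix $A$ satisfies *D-NSP$_q$ of order $s$* with constant $c<1$ if
$$\|(D^*z)_T\|_q^q\le c\,\|(D^*z)_{T^c}\|_q^q\qquad(z\in\ker A,\ |T|\le s).$$

### 2.3. Expanders

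A map $\Gamma:[Q]\times[a]\to[M]$ is a *$(k,\theta)$-expander of degree $a$* if $|\Gamma(T\times[a])|\ge(1-\theta)a|T|$ whenever $|T|\le k$. For each fixed $\theta>0$, the following can be constructed deterministically in polynomial time. The constants depend only on $\theta$.

- **(E1)** A $(c_0H,\theta)$-expander $[2H]\times[a_0]\to[H]$ with $a_0$ and $c_0>0$ constant, for every large power of two $H$ [7].
- **(E2)** For $k\le Q$, a $(k,\theta)$-expander with $a\le2^{O((\log\log Q)^3)}$ and $M=O(ka)$. See [7, Theorem 7.3] and [5].
- **(E3)** For $2\le k\le Q$, a $(k,\theta)$-expander with $a=O((\log Q\log k)^2)$ and $M\le a^2k^2$ [15, Theorem 1.3].

We need one consequence. Let $L$ be large, $Q\le2^{2L}$ and $k\le2^{(\log L)^5}$. Apply (E3), obtaining degree $a_1=O(L^4)$. Then apply (E2) to its range, for sets of size $ka_1$. The second degree is $2^{O((\log\log L)^3)}\le L$. Using $\theta/2$ in both steps and composing gives:

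- **(E4)** For $Q\le2^{2L}$ and $k\le\min(Q,2^{(\log L)^5})$, a $(k,\theta)$-expander with $a\le L^6$ and $M=O(ka)$.

## 3. Main theorems

**Theorem 3.1.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Given $n\ge2$ and $1\le s\le n$, one can construct deterministically, in polynomial time, a rational $m\times n$ matrix $A$ with*
$$m\le C_\gamma s,\qquad \|A\|\le1.$$
*It has a deterministic polynomial-time decoder that satisfies (1.1) for all real $x$ and rational $y$, with*
$$R=2^{C_\gamma(\log n)^{1+\gamma}}.$$
*The exponents of the running times depend on $\gamma$.*

The standard volume argument of [11,12] shows how little room is left.

**Proposition 3.2.** *If $n\ge4s$, $\|A\|\le1$ and some decoder satisfies (1.1), then $m\log(1+2R)\ge\frac s2\log\frac n{4s}$.*

The conclusion of Theorem 3.1 survives small changes of the matrix. This is an algorithmic counterpart of the openness of the null space property noted in [1, Remark 3.5].

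**Corollary 3.3.** *Let $A$ and $R$ be as in Theorem 3.1. Every rational matrix $B$ with $\|B-A\|\le1/(2R)$ has a polynomial-time decoder with error at most $(4R+1)\|y-Bx\|$ for all $x\in\Sigma_s^n$. In particular, the entries of $A$ can be rounded to $O_\gamma((\log n)^{1+\gamma})$ bits.*

We next return to the setting of [1].

**Theorem 3.4.** *Let $A_0,\Delta,R$ be given by Theorem 3.1 for sparsity $\min(17s,n)$, and let $0<q\le\min(1/2,1/\log R)$. Let $D$ be any $d\times n$ matrix with lower frame bound $\alpha>0$. Put $A=A_0D^*$, which has $m=O_\gamma(s)$ rows.*

(i) *The matrix $A$ satisfies D-NSP$_q$ of order $s$ with constant $1/2$.*

(ii) *If $\widehat x$ retains the $2s$ largest entries of $\Delta(y)$, then for every $x\in\mathbb R^n$,*
$$\|\widehat x-x\|_q^q\le9\,\sigma_s(x)_q^q+8s^{1-q}\|y-A_0x\|_1^q.$$

(iii) *Suppose that $\|D-\widetilde D\|_{op}\le\alpha/2$ and $\|y-Bz_0\|_2\le\epsilon$, where $B$ is any $m\times d$ matrix. The minimizer $\widetilde z$ of $\|\widetilde D^*z-\Delta(y)\|_2$ satisfies*
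$$\|\widetilde z-z_0\|_2\le\frac{2R}{\alpha}\Big(\sigma_s(D^*z_0)_1+\sqrt m\,\epsilon+\sqrt m\,\|A-B\|_{op}\|z_0\|_2\Big)+\frac2\alpha\|D-\widetilde D\|_{op}\|z_0\|_2.$$
*For rational $\widetilde D$ it is computed in polynomial time, without knowledge of $D$, $B$ or $\epsilon$.*

**Remark 3.5.**

(i) By (2.2), any $s$ columns of the matrix in Theorem 3.1 have condition number $2^{O_\gamma((\log n)^{1+\gamma})}$. Its kernel is a deterministic real code of redundancy $O_\gamma(s)$ that efficiently corrects $s$ arbitrary errors, with the same amplification of small noise.

(ii) A bound of the type in Theorem 3.4(ii) requires $m\gtrsim qs\log(en/s)$ [12, Theorem 2.7]. For $m=O(s)$ and $s\le n^{1-c}$, our range of $q$ is therefore optimal up to a factor $O((\log n)^\gamma)$.

(iii) The theorems concern a designed matrix. They do not provide an efficient decoder for arbitrary matrices with the null space property. The constants are large, and we make no claim of practical efficiency.

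## 4. Proofs of the main theorems

### 4.1. Small sparsity

The norm of a polynomial is the sum of the absolute values of its coefficients. This norm is submultiplicative.

Fix integers $r\ge1$ and $t\ge2$, and a prime $p$ with $N<p\le2N$. For $i\in[N]$, let
$$\xi_i=\big(i,\ i^t,\ i^{t^2},\dots,i^{t^{r-1}}\big)\bmod p,$$
regarded as an integer point of $\{1,\dots,p-1\}^r$.

**Lemma 4.1.** *There is an integer $P_0=p^{O_r(t^2)}$ such that, whenever $|T|\le t^r$ and $i\notin T$, some real polynomial $f$ of degree at most $rt$ in each variable satisfies*
$$f(\xi_i)=1,\qquad f(\xi_j)=0\quad(j\in T),\qquad\|f\|\le P_0.$$

**Proof.** Suppose that $k=|T|\le t^l$, where $1\le l\le r$. Let $\psi_j$ list the values at $\xi_j$ of the monomials in the first $l$ variables that have degree less than $t$ in each. Then $\|\psi_j\|_2\le Z:=p^{2rt}$. Modulo $p$, the entries of $\psi_j$ are $1,j,\dots,j^{t^l-1}$. The integer matrix with columns $\psi_j$, $j\in T$, therefore has rank $k$, and its columns span a parallelepiped of volume at least one.

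Repeatedly delete a column whose Euclidean distance from the span of the remaining columns is less than $Z^{-t}$. After $a\ge1$ deletions, the volume bound gives $1<Z^{-ta}Z^k$. Thus fewer than $t^{l-1}$ columns are deleted.

Let $T'$ index the remaining columns. Their dual basis consists of polynomials $f_j$, $j\in T'$, whose coefficient vectors have Euclidean norm at most $Z^t$ and which satisfy $f_j(\xi_{j'})=\delta_{jj'}$ on $T'$. Put $f_0=1-\sum_{j\in T'}f_j$.

These polynomials sum to one, so one of them has absolute value at least $1/(k+1)$ at $\xi_i$. It vanishes on all but at most one point of $T'$, and hence on all but at most $t^{l-1}$ points of $T$. After scaling to have value one at $\xi_i$, its norm is $p^{O_r(t^2)}$.

Apply this argument for $l=r,r-1,\dots,1$, each time to the points not yet annihilated. At most one point $j$ remains, and $(X_1-j)/(i-j)$ annihilates it. The product of the chosen polynomials has the required properties. □

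**Lemma 4.2.** *For fixed $r$, and $N\ge2$, the model $\Sigma_b^N$ has an efficient scheme with $O_r(b)$ rows and $\log R=O_r(b^{2/r}\log N)$.*

**Proof.** If $b\ge N$, use the identity. Otherwise put $t=\lceil(2b)^{1/r}\rceil$. Let column $i$ of $A$ list the values at $\xi_i$ of all monomials of degree at most $2rt$ in each variable. Divide by an integer $Z_1=p^{O_r(t)}$ so that $\|A\|\le1$. There are $O_r(b)$ rows. Pairing with the polynomials of Lemma 4.1 gives
$$\|u\|\le2bP_0Z_1\|Au\|\qquad(u\in\Sigma_{2b}^N). \tag{4.1}$$

Given $y$, define a linear functional $\lambda$ on polynomials by assigning to each monomial $Z_1$ times the corresponding entry of $y$. For $x\in\Sigma_b^N$, put $\varepsilon=Z_1\|y-Ax\|$. Then
$$\Big|\lambda(F)-\sum_jx_jF(\xi_j)\Big|\le\varepsilon\|F\|.$$
For each $i$, compute by linear programming
$$\omega_i=\min_{f(\xi_i)=1,\ \|f\|\le P_0}\ \max_g|\lambda(fg)|.$$
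Here $f$ is a polynomial and $g$ a monomial, both of degree at most $rt$ in each variable.

If $i\notin\operatorname{supp}x$, Lemma 4.1 gives $\omega_i\le P_0\varepsilon$. If $i\in\operatorname{supp}x$, multiply the minimizing $f$ by a polynomial from Lemma 4.1 that isolates $i$ within the support. This gives
$$|x_i|\le P_0\omega_i+P_0^2\varepsilon.$$

Let $U$ index the $b$ largest scores. If a support index $i$ is missing from $U$, then $U$ contains an index outside the support. Hence $\omega_i\le P_0\varepsilon$ and $|x_i|\le2P_0^2\varepsilon$.

Return a vector $z$ supported on $U$ that minimizes $\|y-Az\|$. Then
$$\|A(z-x)\|\le2\|y-Ax\|+2bP_0^2\varepsilon,$$
and (4.1) completes the proof. □

### 4.2. Block sparsity

The next lemma is a vector-valued form of the argument in [5].

**Lemma 4.3.** *Let $\Gamma$ be a $(2k,\theta)$-expander of degree $a$. Attach a vector $v_{ij}$ to each edge $(i,j)$, and put $\|v_i\|=\sum_j\|v_{ij}\|$. Suppose that*
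$$\sum_{j\in I}\|v_{ij}\|\le(\rho+\lambda|I|/a)\|v_i\|\qquad\text{for all }i\text{ and }I\subset[a].$$
*Define $(Gv)_\zeta=\sum_{\Gamma(i,j)=\zeta}v_{ij}$. Then, for $|T|\le k$,*
$$\sum_{i\in T}\|v_i\|\le\|Gv\|+(2\rho+6\lambda\theta)\|v\|.$$

**Proof.** Assume that $\|v_1\|\ge\|v_2\|\ge\cdots$ and $T=[k]$. Order the edges lexicographically. Call an edge *late* if an earlier edge starting in $T$ has the same endpoint. Let $\phi_i$ be the fraction of edges at $i$ that are late. The triangle inequality at the endpoints of edges from $T$ gives
$$\|Gv\|\ge\sum_{i\in T}\|v_i\|-2\sum_i(\rho+\lambda\phi_i)\|v_i\|.$$

Expansion gives $\sum_{i\le l}\phi_i\le\theta l$ for $l\le k$. Summation by parts then yields $\sum_{i\in T}\phi_i\|v_i\|\le\theta\|v\|$.

Split the other indices into consecutive groups of size $k$. Expansion of the union of $T$ with one group shows that the sum of the $\phi_i$ over that group is at most $2\theta k$. Each $\|v_i\|$ in a group is at most the average over the preceding group, with $T$ counted as the first. These groups therefore contribute at most $2\theta\|v\|$ to $\sum_i\phi_i\|v_i\|$. □

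**Lemma 4.4.** *There is an absolute constant $\theta>0$ with the following property. Let $H$ be a large power of two. Suppose that a $(2k,\theta)$-expander $[Q]\times[a]\to[M]$ is available with $a\le H$ and $M=O(ka)$. Then the $Q\times H$ arrays with at most $k$ nonzero rows have an efficient $36H$-scheme with $O(kH)$ measurements.*

**Proof.** Apply Lemma 4.3 to (E1), with expansion parameter $1/96$. Put the same scalar on all edges at each left vertex, so that $\rho=0$ and $\lambda=1$. The kernel of the adjacency matrix has dimension at least $H$. Its vectors have at most $1/16$ of their norm on any $k_0=\lfloor c_0H/2\rfloor$ coordinates.

Take a rational $2H\times H$ basis matrix for a subspace of this kernel. Choose $H$ independent rows, and exchange a row whenever doing so more than doubles the absolute determinant. This stops after polynomially many steps. Change basis so that the chosen rows form the identity. By Cramer's rule all entries now have absolute value at most two. Dividing by $3H$ gives a matrix $E$ with
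$$\|u\|/(3H)\le\|Eu\|\le\|u\|.$$

Split $Eu$ into $a$ pieces of length $\lceil2H/a\rceil\le3H/a$, padding with zeros. The pieces satisfy the hypothesis of Lemma 4.3 with $\rho=1/16$ and an absolute constant $\lambda$. Take $\theta=1/(48\lambda)$.

Apply $E$ to each row of the array, and set $A=GE$. Then $\|A\|\le1$, and $A$ has $O(kH)$ rows. Decode by the linear program
$$\min_z\ \|Ez\|+4\|Az-y\|.$$
Put $v=E(z-x)$, and let $T$ index the nonzero rows of $x$. By Lemma 4.3,
$$\|Ez\|\ge\|Ex\|+\|v\|-2\|v_T\|\ge\|Ex\|+\tfrac12\|v\|-2\|A(z-x)\|.$$
Comparing the objective at $z$ and at $x$ gives $\|v\|\le12\|y-Ax\|$. □

### 4.3. Shortening the rows

Fix a block length $H$. The *cost* of an array $x$ is $\|x\|_0$ plus $H$ times its number of nonzero rows. Let $\mathcal M(Q,N,S)$ be the set of $Q\times N$ arrays of cost at most $S$.

**Lemma 4.5.** *Let $J\ge1$, $K=2^{\Lambda-1}\ge JH$ and $\mathcal B=\{1,2,4,\dots,K\}$. Suppose that, for every $b\in\mathcal B$, the model $\Sigma_b^N$ has an efficient $R_0$-scheme with at most $cb$ rows, where $c\ge1$ is an integer and $N\ge2$. Put*
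$$P=2\Lambda R_0,\qquad W=\lceil N^{1/J}\rceil,\qquad Q'=4cK(J+1)NQ,\qquad S'=408cS.$$
*Let $N'=4cKW$. If $W=2$, one may instead take $N'=H$.*

*If $\mathcal M(Q',N',S')$ has an efficient $R'$-scheme, then $\mathcal M(Q,N,S)$ has an efficient scheme with the same number of measurements and*
$$R\le(200R'P^2)^{\Lambda J+1}. \tag{4.2}$$

**Proof.** We embed $x$ in a larger array. From any estimate of the embedded array we then compute a prediction whose error has low cost, apart from a very small remainder. The given scheme corrects the low-cost part, and the process is repeated.

**Step 1: The embedding.** Let $V_b$ be the stack of the given matrices for sparsities $1,2,4,\dots,b$, divided by $\Lambda$. It has at most $2cb$ rows, and
$$\|V_bu\|\le\|V_Ku\|\le\|u\|\quad\text{for all }u,\qquad\|u\|\le P\|V_bu\|\quad\text{for }u\in\Sigma_b^N. \tag{4.3}$$
For a set $v\subset[N]$, define $\Delta_{b,v}$ by applying the given decoder for sparsity $b$ to the corresponding rescaled measurements, restricting to $v$, and keeping the $b$ largest entries. For every $b$-sparse $u$ supported in $v$,
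$$\|\Delta_{b,v}(y)-u\|\le P\|y-V_bu\|. \tag{4.4}$$

In each row of the array, form a partition tree of depth $J$, with at most $W$ children per node and with singleton leaves. Nodes at different depths are distinct even if they represent the same set. Write $x_v\in\mathbb R^N$ for the restriction of the relevant row of $x$ to the node $v$.

Choose a power of two $\eta$ with $(200R'P^2)^{-1}\le\eta\le(100R'P^2)^{-1}$. A *block* is a pair $(v,b)$ with $b\in\mathcal B$. Define
$$\ell(v,b)=\Lambda\operatorname{depth}(v)+\log b,\qquad(\Phi x)_{v,b}=\eta^{\ell(v,b)}V_bx_v.$$
Then $\|\Phi\|\le\sum_{\ell\ge0}\eta^\ell\le2$. If $v$ has parent $w$, and $v'$ ranges over the other children of $w$, then for every array $u$,
$$(\Phi u)_{v,b}=\eta^\Lambda(\Phi u)_{w,b}-\sum_{v'}(\Phi u)_{v',b}. \tag{4.5}$$

**Step 2: Choosing a cut.** Let $z$ be an estimate of $\Phi x$, where $x\in\mathcal M(Q,N,S)$. Put $r=\|z-\Phi x\|$. The algorithm does not use $r$. Compute
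$$x^{v,b}=\Delta_{b,v}\big(\eta^{-\ell(v,b)}z_{v,b}\big),\qquad x^{v,0}=0.$$
Let $\mathcal R(v,b)$ consist of the blocks $(v,b')$ with $b'\ge b$ and all blocks of strict descendants of $v$.

A *cut* is a set $F$ of nodes that meets every root-to-leaf path exactly once, with a label $b_v\in\{0\}\cup\mathcal B$ for each $v\in F$. We use three terms.

- A node strictly above $F$ is *open*.
- An open node with no open child is *terminal*.
- A row is *active* unless its root belongs to $F$ and has label zero.

The *price* and the *misfit* of a cut are, respectively,
$$\sum_{v\in F}b_v+(K+1)\#\{\text{terminal nodes}\}+H\#\{\text{active rows}\}$$
and
$$\sum_{v\in F}\ \sum_{\beta\in\mathcal R(v,b_v)}\|(z-\Phi x^{v,b_v})_\beta\|.$$

Choose a cut of least misfit among those of price at most $3S$. Dynamic programming does this in polynomial time. For each subtree and each integer price, store the least misfit, recording whether the top node is open. Combine the tables over children, and then over rows.

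For comparison, consider the cut whose open nodes are those with $\|x_v\|_0>K$. Give each $v\in F$ the least allowed label that is at least $\|x_v\|_0$. Its terminal nodes are disjoint, so its price is at most $3S$. For $b_v\ge1$, inequality (4.4) gives
$$\sum_{\beta\in\mathcal R(v,b_v)}\|(\Phi(x_v-x^{v,b_v}))_\beta\|\le2P\|(z-\Phi x)_{v,b_v}\|.$$
For $b_v=0$ we have $x_v=0$. This cut therefore has misfit at most $3Pr$.

From now on, $F$ is the cut chosen by the algorithm. Put
$$\widehat x=\sum_{v\in F}x^{v,b_v},\qquad u=x-\widehat x,\qquad\mathcal R=\bigcup_{v\in F}\mathcal R(v,b_v).$$
Its misfit is also at most $3Pr$, so
$$\sum_{\beta\in\mathcal R}\|(\Phi u)_\beta\|\le4Pr. \tag{4.6}$$

**Step 3: The prediction.** Define $\widehat z$ block by block.

(a) If $(v,b)\in\mathcal R$, put $\widehat z_{v,b}=(\Phi\widehat x)_{v,b}$.

(b) Suppose that $v$ is open, has a parent $w$, and every sibling $v'$ belongs to $F$ with $b_{v'}\le b$. Put
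$$\widehat z_{v,b}=(\Phi\widehat x)_{v,b}+\eta^\Lambda(z-\Phi\widehat x)_{w,b}.$$

(c) Otherwise put $\widehat z_{v,b}=z_{v,b}$.

Let $e=\Phi x-\widehat z$. In case (a), $e_{v,b}=(\Phi u)_{v,b}$. In case (b), identity (4.5) gives
$$e_{v,b}=\eta^\Lambda(\Phi x-z)_{w,b}-\sum_{v'}(\Phi u)_{v',b}. \tag{4.7}$$

For the analysis, place tokens on the forest as follows.

- Put one on each leaf in $\operatorname{supp}x$.
- For each $v\in F$, put $b_v$ on the leaves of $v$, covering $\operatorname{supp}x^{v,b_v}$. Repetitions are allowed.
- Put $K+1$ on each terminal node.

There are $\tau\le4S$ tokens. Let $\mu(v)$ count those on $v$ and its descendants, and call $v$ *heavy* if $\mu(v)>K$. Every open node is heavy. Also $\|u_v\|_0\le\mu(v)$ for every node, and $b_v\le\mu(v)$ for $v\in F$. Define
$$h(v)=\begin{cases}2\min\{\mu(v),K\},&v\text{ is a root},\\ 2\min\{\mu(v),\ \mu(w)-\mu(v),\ K\},&v\text{ has a heavy parent }w,\\ 0,&\text{otherwise.}\end{cases}$$
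Write $e=e'+e''$, where $e'$ consists of the blocks with $b\le h(v)$.

**Step 4: The remainder $e''$ is small.** Every block with $b>h(v)$ is of at least one of three kinds.

*First kind: $b>2\mu(v)$.* The node $v$ is not open, and $(v,b)\in\mathcal R$. If $\mu(v)=0$, the error is zero. Otherwise $(v,b/2)\in\mathcal R$, and $u_v$ is $b/2$-sparse. By (4.3),
$$\|e_{v,b}\|=\|(\Phi u)_{v,b}\|\le P\eta\|(\Phi u)_{v,b/2}\|.$$
By (4.6), these blocks contribute at most $4P^2\eta r$.

*Second kind: $v$ has a parent $w$ that is not heavy.* The block $(w,K)$ and all blocks of the children of $w$ belong to $\mathcal R$. Since $u_w$ is $K$-sparse, the total error in the children's blocks is at most
$$2\eta^{\ell(w,K)+1}\|u_w\|\le2P\eta\|(\Phi u)_{w,K}\|.$$
These blocks contribute at most $8P^2\eta r$.

*Third kind: $v$ has a heavy parent $w$, $b>2(\mu(w)-\mu(v))$, and $(v,b)$ is not of the first kind.* Every sibling block $(v',b)$ is then of the first kind. In particular, $w$ and $b$ determine $v$.

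If $w$ is open, it cannot be terminal, because its own $K+1$ tokens would count in $\mu(w)-\mu(v)$. No sibling of $v$ is open, so $v$ is open and rule (b) applies. The first terms in (4.7) contribute at most $\eta r$ in total.

If $w$ is not open, use rule (a) and (4.5). By (4.3),
$$\eta^\Lambda\|(\Phi u)_{w,b}\|\le\eta^{1+\log b}\|(\Phi u)_{w,K}\|.$$
Since $(w,K)\in\mathcal R$, these terms contribute at most $8P\eta r$.

In both cases the sibling terms are blocks of the first kind, each used at most once. They contribute at most $4P^2\eta r$. Adding all the bounds gives
$$\|e''\|\le25P^2\eta r. \tag{4.8}$$

**Step 5: The main part $e'$ has low cost.** For a heavy non-leaf $w$, choose a child $v^*$ with largest $\mu$. Let $\nu(w)$ count the tokens on $w$ itself. Subadditivity of $\min\{\cdot,K\}$ gives
$$\frac12\sum_{v\text{ child of }w}h(v)\le\nu(w)+2\sum_{v\ne v^*}\min\{\mu(v),K\}.$$

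Sum this over $w$. The terms $\nu(w)$ total at most $\tau$. The non-heavy children of heavy nodes have disjoint subtrees, so their values $\mu(v)$ total at most $\tau$. The number of heavy children other than the chosen ones is at most the number of heavy nodes with no heavy child. The latter also have disjoint subtrees, so there are at most $\tau/K$ of them. Including the roots, we obtain
$$\sum_vh(v)\le2\tau+2(\tau+4\tau)\le48S.$$

At a node $v$, the blocks with $b\le h(v)$ have total length at most $4c\,h(v)$. Hence $\|e'\|_0\le192cS$. Moreover, $h(v)>0$ only at the roots of at most $4S/H$ rows, and at the children of at most $J\tau/K\le4S/H$ heavy nodes.

Arrange the blocks in a new array. Use one row for the blocks of each root, and one row for the blocks of all children of each non-leaf. Rows of length $4cKW$ suffice, and $e'$ has cost at most $(192c+8)S$.

If $W=2$, there is a second arrangement. For each node, concatenate its blocks in increasing order of $b$, and cut the result into rows of length $H$. At most $12S/H$ nodes have $h(v)>0$. Thus $e'$ occupies at most $(192c+12)S/H$ rows and has cost at most $408cS$.

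Both arrangements are fixed in advance and use at most $Q'$ rows. After padding with zeros, $e'\in\mathcal M(Q',N',S')$.

**Step 6: Iteration.** Let $(A',\Delta')$ be the given scheme. Put $A=A'\Phi/2$, so that $\|A\|\le1$, and put $\varepsilon=\|y-Ax\|$. Starting from $z_0=0$, compute
$$z_{j+1}=\widehat z_j+\Delta'(2y-A'\widehat z_j).$$
After each step, discard the padding and round to a fixed dyadic grid, with total rounding error at most $\delta$.

The argument of $\Delta'$ differs from $A'e'$ by at most $\|e''\|+2\varepsilon$. By (4.8), the errors $r_j=\|z_j-\Phi x\|$ satisfy
$$r_{j+1}\le(R'+1)\|e''\|+2R'\varepsilon+\delta\le\tfrac12r_j+2R'\varepsilon+\delta.$$

This holds for every $x$ in the model. Taking $x=0$ gives $\|z_j\|\le4R'\|y\|+2\delta$, so the iterates have polynomial bit length. Letting $j\to\infty$ then gives $\|\Phi x\|\le4R'(\|y\|+\varepsilon)+4\delta$. After $O(\log(2+R'\|y\|/\delta))$ steps we have
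$$r_j\le8R'\varepsilon+4\delta.$$

Finally, apply $\Delta_{1,v}$ to the rescaled block $(v,1)$ at every leaf $v$. By (4.4), this recovers $x$ with error at most $P\eta^{-\Lambda J}r_j$. Lemma 2.1 removes the additive error and gives (4.2). □

### 4.4. Completion of the proofs

**Proof of Theorem 3.1.** Assume that $\gamma\le1$, and put
$$L=\lceil\log n\rceil,\qquad\beta=\gamma/6,\qquad J=\lceil L^\beta\rceil.$$
We may assume that $L$ is large in terms of $\gamma$, since the identity matrix handles bounded $n$. Implicit constants below may depend on $\gamma$.

Let $\mathsf P(s_0,g)$ be the following statement, where $g\ge1$:

> For all $2\le N\le2^L$ and $b\le s_0$, the model $\Sigma_b^N$ has an efficient scheme with $O(b)$ rows and $\log R\le g\log N$.

**Step 1: Extending the range of sparsity.** Consider either of the choices
$$(H,s_1)=\big(2^{\lceil6\log L\rceil},\ 2^{2(\log L)^4}\big)\qquad\text{or}\qquad(H,s_1)=\big(2^{\lceil(\log L)^4\rceil},\ 2^L\big). \tag{4.9}$$
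Let $K$ be the least power of two that is at least $JH$. We claim that
$$\mathsf P(K,g)\ \Longrightarrow\ \mathsf P(s_1,L^{2\beta}g). \tag{4.10}$$

Only $K<b\le s_1$ needs proof. Regard $\Sigma_b^N$ as a subset of $\mathcal M(1,N,2b)$. Put $N_0=N$. Apply Lemma 4.5 with the first arrangement as long as the current row length $N_i$ exceeds $2^J$. At the first index $j$ with $N_j\le2^J$, apply it once more, with $N'=H$.

Let $c$ be the row constant in $\mathsf P(K,g)$, and put $\kappa=\log(8cK)=O((\log L)^4)$. Since $\log N_{i+1}\le J^{-1}\log N_i+\kappa$, we have
$$\log N_i\le J^{-i}\log N+2\kappa\qquad(i\le j).$$
For large $L$ we have $4\kappa\le J$. The inequality $\log N_i>J$ for $i<j$ therefore implies
$$J^j\le2\log N,\qquad j\le2/\beta,\qquad J^i\log N_i\le5\kappa\log N\quad(i\le j). \tag{4.11}$$
All row lengths are at most $2^L$. The final model has $Q\le2^{2L}$ rows and cost bound $S=2b(408c)^{j+1}=O(b)$.

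An array in the final model has at most $k=\lfloor S/H\rfloor$ nonzero rows. If $2k>Q$, use the identity. Otherwise apply Lemma 4.4. An expander of degree at most $H$ is supplied by (E4) for the first choice in (4.9), and by (E2) for the second. This uses $O(kH)=O(b)$ measurements.

Let $\rho_i$ be the logarithm of the amplification at stage $i$. Lemma 4.4 and (4.2) give
$$\rho_{j+1}=O(\kappa),\qquad\rho_i\le2\Lambda J\big(\rho_{i+1}+2g\log N_i+O(\kappa)\big).$$
Unrolling this recurrence and using (4.11), we obtain
$$\rho_0=O\big((2\Lambda)^{j+1}J\kappa\,g\log N\big)\le L^{2\beta}g\log N.$$
The last inequality holds for large $L$, because $j$ is bounded and $\Lambda\le\kappa$.

There are boundedly many stages. Each makes polynomially many calls to the next, on inputs of polynomial size. The scheme is therefore efficient, which proves (4.10).

**Step 2: Two applications.** For the first choice in (4.9), we have $K\le L^7$. Lemma 4.2 with $r=\lceil14/\beta\rceil$ gives $\mathsf P(L^7,L^{2\beta})$. Hence (4.10) gives
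$$\mathsf P\big(2^{2(\log L)^4},\,L^{4\beta}\big).$$
This covers the value of $K$ belonging to the second choice. Applying (4.10) again gives $\mathsf P(2^L,L^\gamma)$.

Thus $\Sigma_s^n$ has an efficient scheme with $O(s)$ rows and $\log R\le L^\gamma\log n$. For general $x$, apply (2.1) to its best $s$-term approximation and use $\|A\|\le1$. This gives (1.1) with $R+1$ in place of $R$. □

**Proof of Proposition 3.2.** By [12, Lemma 2.3], there are at least $(n/4s)^{s/2}$ subsets of $[n]$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements. Their indicator vectors, divided by $s$, have norm one and pairwise distances greater than one. By (2.2), their images lie in the unit ball of $\ell^1$ in $\mathbb R^m$ and are more than $1/R$ apart. Comparing volumes bounds their number by $(1+2R)^m$. □

**Proof of Corollary 3.3.** Start with $x_0=0$ and iterate $x_{j+1}=\Delta(y-(B-A)x_j)$. For $x\in\Sigma_s^n$,
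$$\|x_{j+1}-x\|\le R\|y-Bx\|+\tfrac12\|x_j-x\|.$$
Also, (2.2) gives $\|x\|\le2R\|Bx\|\le2R(\|y\|+\|y-Bx\|)$. Rounding the iterates as in Lemma 4.5, we reach error $4R\|y-Bx\|+\delta$ in polynomial time. Now apply Lemma 2.1. For the last assertion, round the entries of $A$ to accuracy $1/(2Rm)$. □

**Proof of Theorem 3.4.** We use $R^q\le2$ and the standard inequalities
$$\sigma_k(w)_1\le k^{1-1/q}\|w\|_q,\qquad\|w\|_q^q\le\|w\|_0^{1-q}\|w\|_1^q.$$

(i) Let $z\in\ker A$ and $v=D^*z$, so that $A_0v=0$. Let $T$ and $U$ index the $s$ and the $\min(17s,n)$ largest entries of $v$. By (2.2),
$$\|v_T\|_1\le\|v_U\|_1\le R\|v_{U^c}\|_1\le R(16s)^{1-1/q}\|v_{T^c}\|_q.$$
Therefore $\|v_T\|_q^q\le R^q16^{q-1}\|v_{T^c}\|_q^q\le\frac12\|v_{T^c}\|_q^q$. This choice of $T$ is the worst one.

(ii) Let $x'$ retain the $2s$ largest entries of $x$. Truncating $\Delta(y)$ at most doubles its distance from $x'$, so
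$$\|\widehat x-x'\|_1\le2R\big(\|y-A_0x\|_1+s^{1-1/q}\sigma_s(x)_q\big).$$
The difference is $4s$-sparse, and $4^{1-q}(2R)^q\le8$. Pass to the $q$th power of the quasinorm and add $\|x-x'\|_q^q\le\sigma_s(x)_q^q$.

(iii) The matrix $\widetilde D$ has lower frame bound $\alpha/2$. Hence
$$\|\widetilde z-z_0\|_2\le\frac2\alpha\Big(\|\Delta(y)-D^*z_0\|_2+\|D-\widetilde D\|_{op}\|z_0\|_2\Big).$$
Apply (1.1) to $x=D^*z_0$, using $\|y-A_0D^*z_0\|_1\le\sqrt m\,(\epsilon+\|A-B\|_{op}\|z_0\|_2)$. □
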